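# Necessary and Sufficient Conditions for Convergence of Recursive Stochastic Algorithms in Wasserstein Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recursive stochastic algorithm with constant stepsize is a Markov chain. Its kernel often contracts a Wasserstein divergence, that is, an optimal transport cost with no triangle inequality. Gupta and Haskell proved convergence to a unique invariant distribution when the divergence is symmetric and inf-compact and some orbit of distributions is bounded. We determine exactly when this conclusion holds. We drop symmetry, weaken inf-compactness to a completeness property available in infinite dimensions, and allow nonlinear contraction. The chain then converges from every initial distribution if and only if, on average, a positive fraction of the mass of one orbit stays at bounded divergence. For contraction coefficient $\alpha$, it is equivalent that a single step moves some distribution by less than $\log(1/\alpha)$ in an explicit logarithmic cost. This constant is sharp. The kernel need not be Feller.

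## 1. Introduction

The iterates of a constant stepsize recursive stochastic algorithm (RSA) usually keep fluctuating, so one asks whether their distributions converge. The available estimates compare two runs of the algorithm through a function $V(x,y)$, which need not be a metric.

Gupta and Haskell [GH] lifted $V$ to the Wasserstein divergence $W_V$ and proved the following main theorem. Let $V$ be lower semicontinuous, positive definite, symmetric and inf-compact. Suppose that, among measures with a finite $V$-moment, the transition kernel $Q$ satisfies
$$W_V(\mu_1Q,\mu_2Q)\le\alpha W_V(\mu_1,\mu_2)\quad\text{for some }\alpha\in(0,1),\tag{1.1}$$
$$\sup_k W_V(\mu Q^k,\mu)<\infty\quad\text{for all $\mu$ in a nonempty set }\mathcal M.\tag{1.2}$$
Then there is a unique invariant distribution $\vartheta$. For $\mu\in\mathcal M$, one has $W_V(\mu Q^k,\vartheta)\le\alpha^kW_V(\mu,\vartheta)$ and $\mu Q^k\to\vartheta$ in the weak* sense.

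Condition (1.2) compensates for the missing triangle inequality, and it cannot simply be deleted (Example 5.1). However, it involves the entire future of the chain, and it fails for stochastic gradient descent (SGD) with $V=\|x-y\|^2$ and noise of infinite variance. In addition, inf-compactness excludes all infinite-dimensional Banach spaces. We remove that restriction and replace (1.2) by conditions that are necessary as well as sufficient.

### 1.1 Prior Work

When $V$ is a complete metric, a moment condition on one step gives existence [Ol, DF]. For random Lipschitz maps, logarithmic moments suffice [El], and a generalized displacement condition is studied in [FMP]. Weighted local contraction is treated in [St], and nonexpansive random maps in [HLS]. These works rely on a metric.

Costs without a triangle inequality are central to the weak Harris theorem [HMS] and its extensions [BKS]. Their existence statements assume a Lyapunov function, the Feller property, and a cost that controls a complete metric. Del Moral and Gerber [DG] derive contraction of general transport costs from drift and local contraction conditions. We take contraction as given and ask what else is needed. Once an invariant distribution exists, uniqueness and convergence follow from coupling arguments of the kind developed in [HMS, KS], and our Proposition 6.5 is such an argument. The main difficulty is existence.

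The idea that retaining part of the mass can force existence comes from the lower bound technique [LY, Sz], extended in [GLLL]. Those criteria need the Feller property, a form of equicontinuity, and mass in arbitrarily small sets. They overlap with our results when $V$ is continuous and controls the metric. Ours needs mass in just one sublevel set of $V$, and no continuity. Attali [At] deduces existence from tightness for quasi-Feller semigroups. In our setting, tightness is not sufficient (Example 5.2).

For deterministic maps, contraction without a triangle inequality is studied in [JMS, BP]. Our weakened contraction hypotheses are stochastic versions of those in [Rh, Ed].

### 1.2 Contributions

1. We characterize convergence for complete, possibly asymmetric divergences (Theorem 3.2). The conclusion covers every initial distribution and includes a strong law of large numbers.
2. We give a one-step criterion with the sharp threshold $\log(1/\alpha)$, and an error bound that does not involve the unknown limit (Theorem 3.3).
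3. For inf-compact divergences, we allow the contraction to degenerate at infinity and prove that the chain either converges or loses all its mass (Theorem 3.6).

### 1.3 Outline of the Paper

Section 2 gives the setting and Section 3 the results. Section 4 applies them to algorithms, and Section 5 shows that the hypotheses are needed. Section 6 contains the proofs, and Section 7 lists open problems.

### 1.4 Notation

Throughout, $(\mathcal S,\rho)$ is a complete separable metric space and $\wp(\mathcal S)$ is its set of Borel probability measures. We write $C(\mu,\nu)$ for the set of couplings and $\delta_x$ for a Dirac mass. Weak* convergence is tested on bounded continuous functions, and setwise convergence on bounded Borel functions. We abbreviate "lower semicontinuous" to lsc, and $\mathbb N$ includes $0$.

## 2. Problem Formulation

### 2.1 Wasserstein Divergence

**Definition 2.1.** A *divergence* is an lsc function $V:\mathcal S^2\to[0,\infty)$ that vanishes exactly on the diagonal. For compact $K$ and $r>0$, define the closed set
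$$K^r=\{x: V(x,y)\le r\text{ for some }y\in K\}.$$

(i) $V$ is *inf-compact* if every $K^r$ is compact.

(ii) $V$ is *complete* if $\bigcap_nK_n^{r_n}$ is compact whenever the $K_n$ are compact and $r_n\to0$.

Property (i) is equivalent to the inf-compactness of [GH], and it implies (ii). It also makes $\mathcal S=\bigcup_{r\ge1}\{y\}^r$ $\sigma$-compact, which rules out infinite-dimensional Banach spaces.

Property (ii) holds whenever $V\ge h(\rho)$ with $h$ nondecreasing and positive on $(0,\infty)$, since the intersection is then closed and totally bounded. Both properties pass from $V$ to $\phi(V)$ if $\phi$ is an increasing homeomorphism of $[0,\infty)$.

For a universally measurable cost $c\ge0$ and $\mu,\nu\in\wp(\mathcal S)$, set
$$W_c(\mu,\nu)=\inf_{\xi\in C(\mu,\nu)}\int c\,d\xi,\qquad \Pi_R(\mu,\nu)=\sup_{\xi\in C(\mu,\nu)}\xi\{V\le R\}.$$
We allow $W_c=\infty$. Note that $\Pi_R(\mu,\delta_y)=\mu\{x:V(x,y)\le R\}$.

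The effect of changing the reference point of $V$ is measured by
$$D(y,y')=\sup_z\,[V(z,y')-V(z,y)],\qquad L_t(y,y')=\sup_z\,\log\frac{t+V(z,y')}{t+V(z,y)}\quad(t>0).$$
This is the construction behind the Fréchet–Kuratowski embedding. Both costs take values in $[0,\infty]$ and vanish on the diagonal. Their strict superlevel sets are analytic, so they are universally measurable. If $V$ satisfies the triangle inequality, then $D=V$.

### 2.2 Iteration of random operators

An RSA $s_{k+1}=\hat T_k(s_k)$, driven by i.i.d. jointly measurable operators, is a Markov chain. We allow any Borel transition kernel $Q$, and write
$$A_n=\frac1n\sum_{k<n}Q^k,\qquad \Delta(x,y)=V(x,y)-W_V(\delta_xQ,\delta_yQ).$$
We call $\Delta$ the *gain*. For $\alpha\in(0,1)$, we call $Q$ an *$\alpha$-contraction* if $\Delta\ge(1-\alpha)V$. This follows from (1.1), and also from $\mathbb E\,V(\hat T_0x,\hat T_0y)\le\alpha V(x,y)$.

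**Definition 2.2.** $Q$ is *stable* if it has exactly one invariant distribution $\vartheta\in\wp(\mathcal S)$ and, for every initial distribution $\mu\in\wp(\mathcal S)$:

(i) $\mu Q^k\to\vartheta$ in the weak* sense;

(ii) the chain $(s_k)$ can be coupled with a stationary chain $(s_k^*)$ so that $V(s_k,s_k^*)\to0$ almost surely;

(iii) $\frac1n\sum_{k<n}\delta_{s_k}\to\vartheta$ in the weak* sense, almost surely.

## 3. Main Results

### 3.1 Contraction in Wasserstein divergence

**Assumption 3.1.** $\Delta\ge g(V)$ for a continuous nondecreasing $g:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$.

**Theorem 3.2.** [Proof in Subsection 6.3.1] *Let $V$ be a complete divergence and let Assumption 3.1 hold. The following are equivalent.*

*(a) $Q$ has an invariant distribution.*

*(b) $Q$ is stable.*

*(c) $\limsup_n\Pi_R(\mu A_n,\nu)>0$ for some $\mu,\nu\in\wp(\mathcal S)$ and $R<\infty$.*

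*(d) $W_D(\mu Q,\mu)<\sup g$ for some $\mu\in\wp(\mathcal S)$.*

*In this case,*
$$W_{g(V)}(\vartheta,\mu)\le W_D(\mu Q,\mu)\quad\text{for all }\mu\in\wp(\mathcal S).\tag{3.1}$$

Geometric contraction gives an explicit threshold and rates.

**Theorem 3.3.** [Proof in Subsection 6.3.2] *Let $V$ be a complete divergence, let $Q$ be an $\alpha$-contraction, and fix $t>0$.*

*(i) $W_V(\mu_1Q^k,\mu_2Q^k)\le\alpha^kW_V(\mu_1,\mu_2)$ for all $\mu_1,\mu_2\in\wp(\mathcal S)$.*

*(ii) $Q$ is stable if and only if*
$$W_{L_t}(\mu Q,\mu)<\log(1/\alpha)\quad\text{for some }\mu\in\wp(\mathcal S).\tag{3.2}$$
*The statement is false with $\le$ in place of $<$, even for continuous, symmetric, inf-compact $V$ on $\mathbb R$.*

*(iii) If $Q$ is stable, then for every $\mu\in\wp(\mathcal S)$,*
$$W_V(\mu Q^k,\vartheta)\le\alpha^kW_V(\mu,\vartheta),\qquad W_V(\vartheta,\mu Q^k)\le\frac{\alpha^k}{1-\alpha}W_D(\mu Q,\mu).$$
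*Even if these bounds are infinite, the coupling in Definition 2.2 can be chosen with $\sup_k\alpha^{-k}V(s_k,s_k^*)<\infty$ almost surely.*

These two theorems contain the main theorem of [GH]. Indeed, if the supremum in (1.2) is $c$, then averaging couplings and applying Markov's inequality gives $\Pi_R(\mu A_n,\mu)\ge1-c/R$. Hence (c) holds.

**Corollary 3.4.** [Proof in Subsection 6.3.3] *In the setting of Theorem 3.3, suppose there are $C\ge1$ and $p>0$ with*
$$1+V(z,y')\le C\,(1+V(z,y))\,(1+V(y,y'))^p\quad\text{for all }z,y,y'.\tag{3.3}$$
*If $\int\log(1+V(y,x_0))\,Q(x_0,dy)<\infty$ for one $x_0$, then $Q$ is stable.*

Condition (3.3) holds for every power of a metric, and so for the divergences used in the algorithmic examples of [GH]. It also holds for $e^\rho-1$.

### 3.2 Local contraction

Call an open set $U$ *contracting* if, for all $0<\eta<M$,
$$\inf\{\Delta(x,y):y\in U,\ \eta\le V(x,y)\le M\}>0.$$

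**Assumption 3.5.** $\Delta\ge0$, and the contracting sets cover $\mathcal S$.

Assumption 3.1 implies Assumption 3.5, because it makes $\mathcal S$ itself contracting.

**Theorem 3.6.** [Proof in Subsection 6.3.4] *Let $V$ be an inf-compact divergence and let Assumption 3.5 hold. Then exactly one of the following is true.*

*(i) $Q$ is stable.*

*(ii) $\Pi_R(\mu Q^k,\nu)\to0$ for all $\mu,\nu\in\wp(\mathcal S)$ and $R<\infty$.*

Thus, for the divergences of [GH], it suffices to retain a fixed positive mass along an arbitrarily sparse sequence of times.

**Corollary 3.7.** [Proof in Subsection 6.3.4] *Let $V$ be a continuous inf-compact divergence with $W_V(\delta_xQ,\delta_yQ)<V(x,y)$ for all $x\ne y$. Then either $Q$ is stable, or $\mu Q^k(K)\to0$ for every $\mu$ and every compact $K$.*

## 4. Examples in Optimization

### 4.1 SGD with heavy-tailed noise

On a separable Hilbert space, let $\hat T(x)=x-\beta\hat G(x)$, where
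$$\mathbb E\langle\hat G(x)-\hat G(y),x-y\rangle\ge c\|x-y\|^2,\qquad \mathbb E\|\hat G(x)-\hat G(y)\|^2\le\ell^2\|x-y\|^2.$$
For $0<\beta<2c/\ell^2$, the divergence $\|x-y\|^2$ contracts by the factor $1-2\beta c+\beta^2\ell^2<1$. By Corollary 3.4, the algorithm is stable if $\mathbb E\log(1+\|\hat G(x_0)\|)<\infty$ at one point. The sampled maps need not be continuous.

As is classical, this moment condition cannot be weakened. Take $s_{k+1}=s_k/2+\varepsilon_k$ on $\mathbb R$ with $s_0=0$. Then $s_k$ has the law of $\sum_{i<k}2^{-i}\varepsilon_i$. A series of independent terms that converges in law converges almost surely. By Borel–Cantelli, this forces $\mathbb E\log(1+|\varepsilon_0|)<\infty$.

### 4.2 Variable metric methods

Let $H(y)$ be a positive definite matrix depending continuously on $y\in\mathbb R^d$, and let
$$V(x,y)=(x-y)^\top H(y)(x-y).$$
This divergence is inf-compact and in general asymmetric. The matrix $H$ may degenerate at infinity. With $\kappa(y,y')=\lambda_{\max}(H(y)^{-1}H(y'))$, we have
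$$\sqrt{V(z,y')}\le\sqrt{\kappa(y,y')V(z,y)}+\sqrt{V(y,y')}.$$
Minkowski's inequality then gives
$$L_t(y,y')\le\log^+\kappa(y,y')+2\log\big(1+\sqrt{V(y,y')/t}\big).$$
Take $\mu=\delta_{x_0}$ in (3.2) and let $t\to\infty$. By dominated convergence, an $\alpha$-contraction is stable provided one step from one point $x_0$ satisfies
$$\mathbb E\log(1+\|s_1\|)<\infty,\qquad\mathbb E\log^+\kappa(s_1,x_0)<\log(1/\alpha).$$
The constant is sharp here too. For $H(y)=\alpha^y$ on $\mathbb R$, the map $x\mapsto x+1$ is an $\alpha$-contraction that attains equality and has no invariant distribution.

## 5. Examples on the Role of the Hypotheses

In each example, $V$ is symmetric and $Q$ is an $\alpha$-contraction. There is no invariant distribution, because a coordinate or an index increases by one at every step.

**Example 5.1 (the threshold).** On $\mathbb R$, take the map $x\mapsto x+1$ and $V(x,y)=|x-y|\alpha^{\min(x,y)}$. This divergence is continuous. It is inf-compact because $V(x,y)\ge|x-y|\alpha^y$. Treating $z\le y$ and $z>y$ separately gives
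$$V(z,y)\le\alpha^y+\alpha^{-1}V(z,y+1).$$
If $y$ is so large that $t+\alpha^y\le t/\alpha$, then $W_{L_t}(\delta_yQ,\delta_y)=L_t(y+1,y)\le\log(1/\alpha)$.

**Example 5.2 (tightness cannot replace (c)).** Let $\mathcal S\subset\mathbb R$ consist of $x_0=0$ and $x_n=1/n$ for $n\ge1$. Take the map $x_n\mapsto x_{n+1}$ and $V(x_n,x_m)=|n-m|\alpha^{\min(n,m)}$. Since $V(x_n,x_m)\to\infty$ as $n\to\infty$ for each fixed $m$, the function $V$ is lsc. The space is compact, so $V$ is inf-compact and all orbits are tight.

**Example 5.3 (convergence of Cauchy sequences cannot replace completeness).** Let $\mathcal S=\mathbb N\times\{0,1\}$ be discrete. From $(n,i)$, move to $(n+1,b)$ with $b$ a fair bit. For distinct points, let $V((n,i),(m,j))$ be $\alpha^{\min(n,m)}$ if $i\ne j$, and $1$ if $i=j$. Coupling with opposite bits proves contraction, and (1.2) holds because $V\le1$.

The tail of a $V$-Cauchy sequence contains at most one point with each bit, so the sequence is eventually constant. Thus the notion of completeness that suffices for deterministic maps on bounded spaces [JMS] does not suffice for kernels.

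**Example 5.4 (the averages in (c) are needed).** On $\mathbb N$, take the map $n\mapsto n+1$ and $V(n,m)=\alpha^{\min(n,m)}h(|n-m|)$. Here $h(k)=1$ if $k$ is a power of two, and $h(k)=k$ otherwise. Then $\Pi_1(\delta_0Q^k,\delta_0)=1$ infinitely often.

To check that $V$ is complete, take nonempty finite sets $K_n$ and $r_n\to0$, and choose $n$ with $r_n<\alpha^{\max K_1}$. All but finitely many points of $K_1^{r_1}\cap K_n^{r_n}$ have the form $y+2^i=y'+2^j$ with $y\in K_1$, $y'\in K_n$ and $y'>y$. This equation has finitely many solutions.

## 6. Functional Properties of Wasserstein Divergence

We take limits in a compactification and keep the part of each limit that lies in $\mathcal S$. The key point is that these parts are all dominated by one measure. Domination yields setwise convergence, which every kernel preserves, and this replaces the Feller property.

### 6.1 Properties of Wasserstein Divergence

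Embed $\mathcal S$ homeomorphically in the Hilbert cube and let $\bar{\mathcal S}$ be its closure. Then $\mathcal S$ is Borel in $\bar{\mathcal S}$. Sequences of measures of mass at most one on $\bar{\mathcal S}$ or $\bar{\mathcal S}^2$ have weak* convergent subsequences. We use three standard facts.

**(F1)** If measures $\xi_j$ on $\mathcal S^2$ converge to $\xi$ on $\bar{\mathcal S}^2$, and $f\ge0$ is lsc on $\mathcal S^2$, then $\int_{\mathcal S^2}f\,d\xi\le\liminf_j\int f\,d\xi_j$. This is the portmanteau theorem applied to the lsc extension of $f$. By the same theorem, if measures in $\wp(\mathcal S)$ converge on $\bar{\mathcal S}$ to a member of $\wp(\mathcal S)$, then they converge on $\mathcal S$.

**(F2)** A sequence of measures dominated by a finite measure $\theta$ on $\mathcal S$ has a setwise convergent subsequence. This follows from weak* sequential compactness of the unit ball of $L^\infty(\theta)$.

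**(F3)** For lsc $c\ge0$, the infimum defining $W_c$ is attained, and $W_c$ is lsc on $\wp(\mathcal S)^2$. This follows from [Vi, Lemmas 4.3 and 4.4].

**Lemma 6.1.** *Let $V$ be complete. Suppose that for each $r>0$ there is a compact $K$ with $z_n\in K^r$ for all large $n$. Then $\{z_n\}$ is relatively compact in $\mathcal S$.*

**Proof.** For $r=1/i$, add the finitely many exceptional $z_n$ to $K$ and call the result $K_i$. The whole sequence lies in the compact set $\bigcap_iK_i^{1/i}$. ∎

**Lemma 6.2.** *Let $V$ be complete. Let $\xi_j$ be measures on $\mathcal S^2$ of mass at most one, whose marginals converge on $\bar{\mathcal S}$ to $\lambda_1$ and $\lambda_2$. Suppose that*
$$\int 1_U(y)\,(V(x,y)\wedge1)\,d\xi_j\to0$$
*for every $U$ in some open cover of $\mathcal S$. Then $\lambda_1\ge\lambda_2|_{\mathcal S}$.*

**Proof.** Pass to a subsequence with $\xi_j\to\xi$ on $\bar{\mathcal S}^2$. Let $(x,y)$ be in the support of $\xi$ with $y\in\mathcal S$, and choose $U\ni y$ from the cover.

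Every open neighborhood $O$ of $(x,y)$ has $\liminf_j\xi_j(O)>0$. If $O$ is small, then $O\cap\mathcal S^2\subset\mathcal S\times U$, so the hypothesis forces $\inf_{O\cap\mathcal S^2}V=0$. Hence there are $(x_n,y_n)\in\mathcal S^2$ converging to $(x,y)$ with $V(x_n,y_n)\to0$. Lemma 6.1, with $K=\{y,y_1,y_2,\dots\}$, gives $x\in\mathcal S$. Lower semicontinuity then gives $V(x,y)=0$, so $x=y$.

Therefore $\lambda_2(B)=\xi(\bar{\mathcal S}\times B)\le\xi(B\times\bar{\mathcal S})=\lambda_1(B)$ for every Borel $B\subset\mathcal S$. ∎

The next lemma is known (see [Zh]). We include the short argument.

**Lemma 6.3.** *There is a Borel kernel $\widehat Q$ on $\mathcal S^2$ such that $\widehat Q((x,y),\cdot)$ is an optimal coupling for $W_V(\delta_xQ,\delta_yQ)$.*

**Proof.** Consider the triples $(\mu_1,\mu_2,\xi)$ with $\xi\in C(\mu_1,\mu_2)$ and $\int V\,d\xi\le W_V(\mu_1,\mu_2)$. By (F3), they form a Borel set with a nonempty compact section over each $(\mu_1,\mu_2)$. Such a set has a Borel selector [Ke, Theorem 18.18]. Compose it with the Borel map $(x,y)\mapsto(\delta_xQ,\delta_yQ)$. ∎

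Let $(X_k,Y_k)$ be a chain with kernel $\widehat Q$, and put $V_k=V(X_k,Y_k)$. Each coordinate is a $Q$-chain with respect to the joint filtration. If $\Delta\ge0$, then from any starting pair $(x,y)$ the sequence $V_k$ is a nonnegative supermartingale, and
$$\mathbb E_{x,y}\sum_{l\ge0}\Delta(X_l,Y_l)\le V(x,y).\tag{6.1}$$

**Lemma 6.4.** *Suppose $\Delta\ge0$. Fix a contracting set $U$, an integer $k\ge0$, $R<\infty$ and $\nu\in\wp(\mathcal S)$. Then*
$$\lim_{m\to\infty}\ \sup_\xi\int Q^k(y,U)\,(V(x,y)\wedge1)\,d(\xi\widehat Q^m)=0,$$
*where $\xi$ ranges over the measures carried by $\{V\le R\}$ whose second marginal is at most $\nu$.*

**Proof.** The integral equals $\int\mathbb E_{x,y}[(V_m\wedge1)1_U(Y_{m+k})]\,d\xi$. Fix $0<\eta<M$ and an integer $N\ge1$. Choose $c>0$ such that $\Delta\ge c$ whenever $y\in U$ and $\eta\le V\le M$. Let $N_m$ count the times $l<m$ with $Y_l\in U$.

Start from a pair with $V(x,y)\le R$. The event $\{N_m\ge N\}$ is covered by three events.

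- $V_l<\eta$ for some $l<m$. By optional stopping, this event contributes at most $\eta$ to $\mathbb E_{x,y}V_m$.
- $V_l>M$ for some $l$. By the maximal inequality, this has probability at most $R/M$.
- $\sum_l\Delta(X_l,Y_l)\ge cN$. By (6.1), this has probability at most $R/(cN)$.

So the supremum is at most
$$\eta+\frac RM+\frac R{cN}+\mathbb P_\nu(Y_{m+k}\in U,\ N_m<N),$$
where $\mathbb P_\nu$ is the law of the $Q$-chain started from $\nu$. On every path, the last event occurs for only finitely many $m$, so its probability tends to zero. Let $m\to\infty$, then $N\to\infty$, and finally $\eta\to0$ and $M\to\infty$. ∎

### 6.2 Convergence and Existence

**Proposition 6.5.** *Let $V$ be complete and let Assumption 3.5 hold. If $Q$ has an invariant distribution $\vartheta$, then $Q$ is stable.*

**Proof.** Start $(X_k,Y_k)$ from $\mu\otimes\vartheta$. Condition on the initial pair and use supermartingale convergence and (6.1). Almost surely, $V_k$ has a finite limit $V_\infty$ and $\Delta(X_k,Y_k)\to0$.

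Countably many contracting sets cover $\mathcal S$. By Poincaré recurrence, the stationary sequence $Y_k$ almost surely visits one of them infinitely often. On $\{V_\infty>0\}$, the gain would be bounded away from zero at all late visits. Hence $V_\infty=0$ almost surely, which is property (ii) of Definition 2.2.

Apply Lemma 6.2 to the laws of $(X_k,Y_k)$. Every limit point of $\mu Q^k$ on $\bar{\mathcal S}$ dominates $\vartheta$, and therefore equals it. This proves (i). Taking $\mu$ invariant proves uniqueness.

Uniqueness makes the stationary chain ergodic, so by Birkhoff's theorem its empirical measures converge to $\vartheta$ almost surely. Applying Lemma 6.2 pathwise to $\frac1n\sum_{k<n}\delta_{(X_k,Y_k)}$ gives (iii). ∎

The next proposition is the central step.

**Proposition 6.6.** *Let Assumption 3.5 hold and let $n_j\to\infty$. Put $P_j=\sum_mp_j(m)Q^m$, in either of the following cases.*

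*(I) $V$ is complete, $\mathcal S$ is contracting, and $p_j$ is uniform on $\{0,\dots,n_j-1\}$.*

*(II) $V$ is inf-compact, and $p_j$ is the point mass at $n_j$.*

*If $\inf_j\Pi_R(\mu P_j,\nu)>0$ for some $\mu,\nu,R$, then $Q$ has an invariant distribution.*

**Proof.** In both cases, $b_m\to0$ implies $\sum_mp_j(m)b_m\to0$.

By restricting and rescaling couplings, we obtain $a\in(0,1]$ and measures $\xi_j$ of mass $a$, carried by $\{V\le R\}$, with marginals $\sigma_j\le\mu P_j$ and $\nu_j\le\nu$. By (F2) and a diagonal argument, we may assume that
$$\mu P_j\to\lambda\text{ on }\bar{\mathcal S},\qquad\nu_j\to\nu'\text{ setwise},\qquad\xi_j\widehat Q^m\to\zeta_m\text{ on }\bar{\mathcal S}^2\text{ for each }m.$$
The first marginal of $\zeta_m$ is $\tau_m=\lim_j\sigma_jQ^m$. The second is $\nu'Q^m$, which is carried by $\mathcal S$. Both have mass $a$. Set $\theta=\lambda|_{\mathcal S}$.

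*Step 1: for every $\mu'\in\wp(\mathcal S)$, every limit point of $\mu'P_j$ has restriction $\theta$ to $\mathcal S$.*

Let $\xi\in\wp(\mathcal S^2)$ and let $U$ be contracting. Apply Lemma 6.4 with $k=0$ to $\xi|_{\{V\le R'\}}$, and let $R'\to\infty$. This gives
$$\int1_U(y)(V\wedge1)\,d(\xi\widehat Q^m)\to0.$$
Now apply Lemma 6.2 to $\sum_mp_j(m)\,\xi\widehat Q^m$, first with $\xi=\mu'\otimes\mu$ and then with $\xi=\mu\otimes\mu'$. The two inequalities prove the claim.

Since $\sigma_jQ^m\le(\mu Q^m)P_j$, it follows that
$$\tau_m|_{\mathcal S}\le\theta\quad\text{for all }m.\tag{6.2}$$

*Step 2: the lost mass $e_m=\tau_m(\bar{\mathcal S}\setminus\mathcal S)$ tends to zero.*

Fix $\epsilon>0$. For each $m$, choose a compact $J_m$ with $\nu Q^m(\mathcal S\setminus J_m)\le\epsilon$. For every $r>0$,
$$\sigma_jQ^m(\mathcal S\setminus J_m^r)\le\epsilon+\xi_j\widehat Q^m\{V>r\}.\tag{6.3}$$

In case (II), the right side is at most $\epsilon+R/r$, and $J_m^r$ is compact. The portmanteau theorem gives $e_m\le\epsilon+R/r$. Since $\epsilon$ and $r$ are arbitrary, $e_m=0$.

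In case (I), Lemma 6.4 with $U=\mathcal S$ gives
$$b_m:=\sup_j\int(V\wedge1)\,d(\xi_j\widehat Q^m)\to0.$$
Because $p_j$ is uniform, we also have
$$\sigma_jQ^m(B)\le\mu P_j(B)+m/n_j\quad\text{for all Borel }B.\tag{6.4}$$
In particular, $\tau_m\le\lambda$ on all of $\bar{\mathcal S}$.

Let $\Lambda(B)$ be the limit of $\mu P_j(B)$ along a fixed free ultrafilter. This is a finitely additive probability on the Borel sets of $\mathcal S$. For $n\ge1$, choose a compact $K_n$ with
$$\Lambda(K_n^{1/n})\ge\sup_{K\text{ compact}}\Lambda(K^{1/n})-\epsilon2^{-n}.$$
Since $(K\cup K_n)^{1/n}=K^{1/n}\cup K_n^{1/n}$, every compact $K$ satisfies $\Lambda(K^{1/n}\setminus K_n^{1/n})\le\epsilon2^{-n}$. With $F_N=\bigcap_{n=1}^NK_n^{1/n}$, we obtain
$$\Lambda(J_m^{1/N}\setminus F_N)\le\epsilon.$$

Combine this with (6.3) for $r=1/N$ and with (6.4). An ultrafilter limit is at least the lower limit. Writing $\bar F_N$ for the closure in $\bar{\mathcal S}$, we get
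$$\tau_m(\bar{\mathcal S}\setminus\bar F_N)\le\liminf_j\sigma_jQ^m(\mathcal S\setminus F_N)\le2\epsilon+Nb_m.$$
Since $\tau_m\le\lambda$,
$$\limsup_me_m\le2\epsilon+\lambda(\bar F_N\setminus\mathcal S).$$
Any point of $\bigcap_N\bar F_N$ is the limit of a sequence $z_N\in F_N$, and so lies in $\mathcal S$ by Lemma 6.1. Thus the sets $\bar F_N\setminus\mathcal S$ decrease to the empty set. Let $N\to\infty$ and then $\epsilon\to0$.

*Step 3: let $\zeta_m'=\zeta_m|_{\mathcal S^2}$. For each $k\ge0$ and each contracting $U$,*
$$\lim_{m\to\infty}\int1_U(y)(V\wedge1)\,d(\zeta_m'\widehat Q^k)=0.\tag{6.5}$$

For continuous $u:\mathcal S\to[0,1]$, (F1) gives
$$\int u(y)(V\wedge1)\,d\zeta_m'\le\liminf_j\int u(y)(V\wedge1)\,d(\xi_j\widehat Q^m).$$
All the second marginals here are at most $\nu Q^m$. Approximation in $L^1(\nu Q^m)$ therefore extends the inequality to Borel $u:\mathcal S\to[0,1]$.

Take $u(y)=Q^k(y,U)$. By Lemma 6.4, the left side tends to zero as $m\to\infty$. Moreover,
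$$\mathbb E_{x,y}[1_U(Y_k)(V_k\wedge1)]\le\min\{u(y),V(x,y)\wedge1\}\le\sqrt{u(y)(V(x,y)\wedge1)}.$$
Integrating against $\zeta_m'$ and using the Cauchy–Schwarz inequality proves (6.5).

*Step 4: some orbit stays above a fixed nonzero measure.*

Put $\chi_j=\sum_mp_j(m)\zeta_m'$. By (6.2), its first marginal is at most $\theta$. By Step 2, its mass tends to $a$. By (F2), along a subsequence these marginals converge setwise to a measure $\tau\le\theta$ of mass $a$. In particular, $\theta\ne0$.

Fix $k\ge0$ and consider $\chi_j\widehat Q^k$. Its first marginal converges setwise to $\tau Q^k$. Its second marginal differs from $(\nu'Q^k)P_j$ by a measure of mass $\sum_mp_j(m)e_m\to0$. By Step 1, every limit point of the second marginals has restriction $a\theta$ to $\mathcal S$. By (6.5), Lemma 6.2 applies and yields
$$\tau Q^k\ge a\theta\quad\text{for all }k\ge0.$$

*Step 5: conclusion.*

Let $\omega_n$ be the largest measure lying below $\tau Q^k$ for all $k\ge n$. It is obtained by taking the infimum of densities with respect to a common dominating measure. The $\omega_n$ increase to a measure $\omega\ge a\theta$ of mass at most $a$.

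Since $\omega_nQ\le\tau Q^{k+1}$ for all $k\ge n$, we have $\omega_nQ\le\omega_{n+1}$. Hence $\omega Q\le\omega$. The two sides have equal mass, so $\omega Q=\omega$. Normalizing $\omega$ gives an invariant distribution. ∎

### 6.3 Proofs of the Main Results

#### 6.3.1 Proof of Theorem 3.2

Proposition 6.6(I) gives (c)⇒(a), and Proposition 6.5 gives (a)⇒(b). For (b)⇒(d), take $\mu=\vartheta$. It remains to prove (d)⇒(c) and (3.1).

Let $\gamma\in C(\mu Q,\mu)$ have finite cost $d=\int D\,d\gamma$, and disintegrate it as $\gamma(dy,dy')=\mu Q(dy)\,G(y,dy')$. Start from $X_0=Z_0\sim\mu$. At step $k$, draw $(X_{k+1},Z_k')$ from $\widehat Q((X_k,Z_k),\cdot)$, and then draw $Z_{k+1}$ from $G(Z_k',\cdot)$.

By induction, $X_k\sim\mu Q^k$, $Z_k\sim\mu$ and $(Z_k',Z_{k+1})\sim\gamma$. The definition of $D$ gives
$$V(X_{k+1},Z_{k+1})\le V(X_{k+1},Z_k')+D(Z_k',Z_{k+1}).$$
Taking expectations,
$$\mathbb EV(X_{k+1},Z_{k+1})\le\mathbb EV(X_k,Z_k)-\mathbb E\,g(V(X_k,Z_k))+d.$$
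All terms are finite by induction, since $V(X_0,Z_0)=0$.

Let $\xi_n\in C(\mu A_n,\mu)$ be the average of the laws of $(X_k,Z_k)$ over $k<n$. Summing the last inequality gives
$$\int g(V)\,d\xi_n\le d.\tag{6.6}$$
Under (d), choose $\gamma$ and $R$ with $d<g(R)$. Then $\xi_n\{V\le R\}\ge1-d/g(R)>0$ for all $n$, which is (c).

Finally, if $Q$ is stable, then $\mu A_n\to\vartheta$. By (F3) and (6.6), $W_{g(V)}(\vartheta,\mu)\le d$. Taking the infimum over $\gamma$ gives (3.1). ∎

#### 6.3.2 Proof of Theorem 3.3

(i) Apply $\widehat Q^k$ to an optimal coupling of $\mu_1$ and $\mu_2$.

(ii) The divergence $\tilde V=\log(1+V/t)$ is complete, and its associated cost $D$ is $L_t$. By Jensen's inequality,
$$W_{\tilde V}(\delta_xQ,\delta_yQ)\le\log(1+\alpha V(x,y)/t)=\tilde V(x,y)-\tilde g(\tilde V(x,y)),$$
where $\tilde g(u)=-\log(\alpha+(1-\alpha)e^{-u})$. This function increases from $0$ to $\log(1/\alpha)$. Stability means the same for $\tilde V$ as for $V$, so Theorem 3.2 gives the equivalence. Example 5.1 gives sharpness.

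(iii) The first bound is (i) with $\mu_2=\vartheta$. The second follows from (i) and (3.1) with $g(v)=(1-\alpha)v$. In the coupling of Proposition 6.5, $\alpha^{-k}V_k$ is a nonnegative supermartingale given the initial pair. It is therefore almost surely bounded. ∎

#### 6.3.3 Proof of Corollary 3.4

Let $a_m=\int\log(1+V(y,x_0))\,Q^m(x_0,dy)$, and let
$$\xi_{m,n}=(\delta_{x_0}Q^m\otimes\delta_{x_0})\widehat Q^n\in C(\delta_{x_0}Q^{m+n},\delta_{x_0}Q^n).$$
Jensen's inequality gives
$$\int\log(1+V)\,d\xi_{m,n}\le\int\log(1+\alpha^nV(y,x_0))\,Q^m(x_0,dy).\tag{6.7}$$
Apply (3.3) with $(z,y)\sim\xi_{m,1}$ and $y'=x_0$. This yields $a_{m+1}\le\log C+a_m+pa_1$, so every $a_m$ is finite.

Fix $m$ with $\log C<m\log(1/\alpha)$. By dominated convergence, the right side of (6.7) tends to zero as $n\to\infty$. By (3.3), $L_1\le\log C+p\log(1+V)$. Hence, for large $n$, the measure $\mu=\delta_{x_0}Q^n$ satisfies
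$$W_{L_1}(\mu Q^m,\mu)<\log(1/\alpha^m).$$
By Theorem 3.3, the $\alpha^m$-contraction $Q^m$ has an invariant distribution $\pi$. Then $\pi A_m$ is invariant for $Q$, and Theorem 3.2 gives stability. ∎

#### 6.3.4 Proofs of Theorem 3.6 and Corollary 3.7

If alternative (ii) of Theorem 3.6 fails, Propositions 6.6(II) and 6.5 give stability. If $Q$ is stable, then $\mu=\nu=\vartheta$ violates (ii). This proves the theorem.

For the corollary, we verify Assumption 3.5 for $\sqrt V$. Its gain is nonnegative by Jensen's inequality. The sets $\{x:V(x,y)<1\}$ are open and relatively compact, and they cover $\mathcal S$. Let $U$ be one of them.

Suppose $U$ is not contracting for $\sqrt V$. Then the gain of $\sqrt V$ tends to zero along some sequence $(x_n,y_n)$ with $y_n\in U$ and $\eta\le\sqrt{V(x_n,y_n)}\le M$. By inf-compactness and continuity, we may assume $(x_n,y_n)\to(x,y)$ with $x\ne y$.

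Since $W_V(\delta_{x_n}Q,\delta_xQ)\le V(x_n,x)\to0$, Lemma 6.2 gives $\delta_{x_n}Q\to\delta_xQ$. Likewise, $\delta_{y_n}Q\to\delta_yQ$. The optimal couplings $\xi_n=\widehat Q((x_n,y_n),\cdot)$ have $V$-cost at most $M^2$.

For a continuous nonnegative cost, optimal couplings with bounded costs and convergent marginals have a subsequence converging to an optimal coupling $\xi$ [Vi, Theorem 5.20]. The cost bound makes $\sqrt V$ uniformly integrable, so along this subsequence
$$\int\sqrt V\,d\xi_n\to\int\sqrt V\,d\xi\le\sqrt{W_V(\delta_xQ,\delta_yQ)}<\sqrt{V(x,y)}.$$
This contradicts the choice of $(x_n,y_n)$.

Theorem 3.6 therefore applies to $\sqrt V$. In its second alternative, take $\nu=\delta_{y_0}$ and note that $V(\cdot,y_0)$ is bounded on each compact set. ∎

## 7. Discussions and Open Problems

For an $\alpha$-contraction in a complete divergence, the quantity $\inf_\mu W_{L_t}(\mu Q,\mu)$ is either zero and attained, or at least $\log(1/\alpha)$. One sufficiently small step therefore certifies convergence from every initial distribution. This test is useful only if $L_t$ is finite somewhere off the diagonal. Otherwise, condition (c) of Theorem 3.2 remains available.

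**Open Problem 7.1.** For $V=\exp(\|x-y\|^2)-1$, the cost $L_t$ is infinite off the diagonal. Is there a useful one-step criterion for general divergences with this property?

**Open Problem 7.2.** Which conditions on $V$ and on one step of $Q$ give a central limit theorem for the averages in Definition 2.2(iii)?

## References

[At] J.-G. Attali, *Existence and uniqueness of invariant measures for non-Feller Markov semigroups*, arXiv:2601.13354.

[BKS] O. Butkovsky, A. Kulik and M. Scheutzow, *Generalized couplings and ergodic rates for SPDEs and other Markov models*, Ann. Appl. Probab. 30 (2020).

[BP] M. Bessenyei and Z. Páles, *A contraction principle in semimetric spaces*, J. Nonlinear Convex Anal. 18 (2017).

[DF] P. Diaconis and D. Freedman, *Iterated random functions*, SIAM Rev. 41 (1999).

[DG] P. Del Moral and M. Gerber, *On the Kantorovich contraction of Markov semigroups*, arXiv:2511.08111.

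[Ed] M. Edelstein, *On fixed and periodic points under contractive mappings*, J. London Math. Soc. 37 (1962).

[El] J. H. Elton, *A multiplicative ergodic theorem for Lipschitz maps*, Stochastic Process. Appl. 34 (1990).

[FMP] B. Figliaggi, E. Matias and T. Pereira, *Stationary random iterations of Lipschitz maps: a generalized displacement condition for the existence of invariant structures*, arXiv:2610.33829.

[GH] A. Gupta and W. B. Haskell, *Convergence of recursive stochastic algorithms using Wasserstein divergence*, SIAM J. Math. Data Sci. 3 (2021), 1141–1167; arXiv:2003.11403.

[GLLL] F. Gong, Y. Liu, Y. Liu and Z. Liu, *Ergodicity for eventually continuous Markov–Feller semigroups on Polish spaces*, arXiv:2412.19029.

[HLS] N. Hermer, D. R. Luke and A. Sturm, *Nonexpansive Markov operators and random function iterations for stochastic fixed point problems*, arXiv:2205.15897.

[HMS] M. Hairer, J. C. Mattingly and M. Scheutzow, *Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations*, Probab. Theory Related Fields 149 (2011).

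[JMS] J. Jachymski, J. Matkowski and T. Świątkowski, *Nonlinear contractions on semimetric spaces*, J. Appl. Anal. 1 (1995).

[Ke] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[KS] A. Kulik and M. Scheutzow, *Generalized couplings and convergence of transition probabilities*, Probab. Theory Related Fields 171 (2018).

[LY] A. Lasota and J. A. Yorke, *Lower bound technique for Markov operators and iterated function systems*, Random Comput. Dynam. 2 (1994).

[Ol] Y. Ollivier, *Ricci curvature of Markov chains on metric spaces*, J. Funct. Anal. 256 (2009).

[Rh] B. E. Rhoades, *Some theorems on weakly contractive maps*, Nonlinear Anal. 47 (2001).

[St] D. Steinsaltz, *Locally contractive iterated function systems*, Ann. Probab. 27 (1999).

[Sz] T. Szarek, *Feller processes on nonlocally compact spaces*, Ann. Probab. 34 (2006).

[Vi] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.

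[Zh] S. Zhang, *Existence and application of optimal Markovian coupling with respect to non-negative lower semi-continuous functions*, Acta Math. Sin. (Engl. Ser.) 16 (2000).
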